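# Choosing the right eigenvectors is hard to approximate in classical multidimensional scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling builds a configuration from the leading eigenvectors of the centred matrix of squared distances. Tsang and Pereira showed that its least-squares error on the squared distances can be reduced by discarding or reweighting eigenvectors. We determine how far this idea can be taken in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. If taking all positive eigenvectors gives error $L_+$ and the best subset gives $L_*$, we can remove $\frac14(\sqrt{L_+}-\sqrt{L_*})^2$ of the error, and the constant $\frac14$ is best possible. We also obtain matching bounds when a dimension $k$ is part of the input. For Euclidean data, the best choice of at most $k$ eigenvectors can be approximated within a factor of 2 and within no smaller constant. If the chosen eigenvectors may be reweighted, no efficient reweighting method can guarantee any fixed percentage improvement on the classical solution. This holds even for Euclidean data on $n$ points where $k$ reweighted eigenvectors improve it by a factor of order $n$, and even if the method may use any constant multiple of $k$ eigenvectors.

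## 1 Introduction

Multidimensional scaling represents $n$ items by points whose distances imitate a given table of dissimilarities. Its classical version [14] diagonalizes the centred matrix of squared distances and takes the leading eigenvectors as coordinates. This minimizes an error on inner products, which is different from the error on the squared distances.

Tsang and Pereira [15] showed that the latter error can be lowered by discarding positive eigenvectors, and that the best reweighting of all the eigenvectors is a convex quadratic program. In their example, this program skips several eigenvectors while using later ones, which raises the question of which eigenvectors to keep. Sonthalia et al. [13] studied the growth of the error with the dimension and proposed a correction of the leading eigenvalues. Deng et al. [5] choose $k$ eigenvalues of either sign, with or without reweighting, by minimizing a lower bound on the error. For the true error of such choices, we know of no earlier hardness result, and of no approximation factor below the order $n$ that follows from the bounds in [15].

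We find the limits of efficient methods in three settings. Let $L_+$ be the error from taking all positive eigenvectors, $L_*$ the error of the best subset of them, and $L_k$ the error of the best subset of size at most $k$.

- **Discarding.** We achieve error at most $L_+-\frac14(\sqrt{L_+}-\sqrt{L_*})^2$. Improving on this by a fixed fraction of $L_+$ is NP-hard on metric inputs (Theorems 1 and 3).
- **Discarding down to $k$ dimensions.** We achieve error at most $L_k+(\sqrt{L_+}+\sqrt{L_k})^2$, again with matching hardness. On Euclidean inputs the threshold is a factor of exactly 2 (Theorems 1 and 4).
- **Reweighting in $k$ dimensions.** It is NP-hard to beat the classical solution by any fixed percentage, even on Euclidean inputs where it can be beaten by a factor of order $n$. No larger order is possible (Theorem 5).

These lower bounds concern methods that keep the eigenvectors. The dimension $k$ is part of the input and is proportional to $n$ in the hard instances; for fixed $k$, one can try every subset.

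Several tools come from elsewhere. The algorithm combines a convex relaxation in the style of Skutella [12] with pipage rounding [1], and the set systems are Feige's [6]. The constant 2 also occurs in minimizing sums of squared loads, where an algorithm is given in [9] and matching hardness for congestion games in [10]. Set cover reductions also show that sparse regression is hard when extra variables are allowed [7]. Those reductions are free to design their vectors. Ours must produce a complete eigenbasis of a metric, every member of which is available to the solver. The hardness results for scaling in [3, 4] concern unrestricted configurations and other objectives.

## 2 Preliminaries

Let $D=[d_{ij}^2]$ be a symmetric $n\times n$ matrix of squared distances with zero diagonal. Write $\vec1$ for the vector of ones, $P=I-\frac1n\vec1\,\vec1^{\,T}$, and $B=-\frac12PDP$. The input is *metric* if the $d_{ij}$ satisfy the triangle inequality, and *Euclidean* if $B$ is positive semidefinite. For a symmetric matrix $M=[m_{ij}]$, put
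$$\mathcal K(M)=[m_{ii}+m_{jj}-2m_{ij}].$$
Then $D=\mathcal K(B)$. Conversely, every symmetric $B$ with $B\vec1=0$ equals $-\frac12P\mathcal K(B)P$, so we may describe inputs through $B$.

Fix an orthonormal eigenbasis $v_1,\dots,v_{n-1}$ of $B$ in $\vec1^{\,\perp}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}$, of which $n_+$ are positive. If eigenvalues repeat, our results hold for every choice of basis. A vector of weights $\mu$ has residual and error
$$R=[r_{ij}]=B-\sum_j\mu_jv_jv_j^T,\qquad L=\|\mathcal K(R)\|_F^2 .$$
For $\mu\ge0$, this is the least-squares error on the squared distances of the configuration with coordinate vectors $\sqrt{\mu_j}\,v_j$.

We call any $\mu\ge0$ a *reweighting*. It is a *selection* if each $\mu_j$ is $0$ or $\lambda_j$. Dropping the condition $\mu\ge0$ gives the *signed* versions of both, studied in [5]. The *dimension* is the number of nonzero weights. Thus $L_k$ is the least error of a selection of dimension at most $k$, and $L_*=L_{n-1}$. The classical solution keeps the first $\min(k,n_+)$ eigenvalues, and we denote its error by $L_k^{\rm cl}$.

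We use the following identity from [15, Section 3], valid for every symmetric $R$ with $R\vec1=0$:
$$L=2n\sum_i r_{ii}^2+2(\operatorname{tr}R)^2+4\|R\|_F^2. \tag{1}$$
Since $(\operatorname{tr}R)^2/n\le\sum_ir_{ii}^2\le\|R\|_F^2$, it gives
$$4(\operatorname{tr}R)^2+4\|R\|_F^2\le L\le4(n+1)\|R\|_F^2. \tag{2}$$
Minimizing $\|R\|_F$ over any family of solutions therefore approximates the least error in that family within a factor $n+1$. In particular, no reweighting of dimension at most $k$ beats the classical solution by more than this factor.

We take the diagonalization as given. Our algorithm is exact when the matrices $\lambda_jv_jv_j^T$ are rational, and every hard instance below comes with such a diagonalization. For other inputs, rounding the data adds an error of at most $2^{-w}$, at a cost polynomial in the input size and $w$.

Two cases are *NP-hard to distinguish* if a polynomial-time reduction sends satisfiable formulas to the first and unsatisfiable formulas to the second. We call these the *yes* and *no* cases. Constants in $O(\cdot)$ depend only on the parameters fixed at the start of a reduction.

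## 3 An improved algorithm

For $j\le n_+$, let $D_j=\mathcal K(\lambda_jv_jv_j^T)$. Its entries are squared distances along one coordinate, so the Frobenius inner products $\langle D_i,D_j\rangle$ are nonnegative. This is the only property of the $D_j$ that we need.

Put $A=\sum_{j\le n_+}D_j-D$ and $D_T=\sum_{j\in T}D_j$. Discarding the set $T$ of positive eigenvectors gives error $\|A-D_T\|_F^2$, and $L_+=\|A\|_F^2$. Define
$$F(x)=\Big\|A-\sum_jx_jD_j\Big\|_F^2+\sum_jx_j\|D_j\|_F^2,\qquad H(x)=F(x)-\sum_jx_j^2\|D_j\|_F^2 .$$
The function $F$ is a convex quadratic. The function $H\le F$ is affine in each coordinate, and at the indicator vector $1_T$ it equals the error of discarding $T$.

First we minimize $F$ over
$$Q_k=\Big\{x\in[0,1]^{n_+}:\ \sum_jx_j\ge n_+-k\Big\},$$
which takes polynomial time [8]. Then we round the minimizer.

Suppose $x_i$ and $x_j$ are both fractional. In the direction $e_i-e_j$, the function $H$ is a quadratic with leading coefficient $-2\langle D_i,D_j\rangle\le0$. We can therefore move to one end of the feasible segment without increasing $H$, which makes another coordinate integral. If only one fractional coordinate remains, both of its roundings stay in $Q_k$, because $n_+-k$ is an integer. One of them does not increase $H$. The result is a selection of dimension at most $k$ with error at most $\min_{Q_k}F$.

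To bound this minimum, let $T$ be the set discarded by an optimal selection. Nonnegativity of the inner products and the triangle inequality give
$$\sum_{j\in T}\|D_j\|_F^2\le\|D_T\|_F^2\le\big(\sqrt{L_+}+\sqrt{L_k}\big)^2 .$$
Hence $F(1_T)\le L_k+(\sqrt{L_+}+\sqrt{L_k})^2$.

Without a restriction on the dimension, $\tau1_T$ is also feasible for $0\le\tau\le1$. Since $L_*=L_+-2\langle A,D_T\rangle+\|D_T\|_F^2$, we have
$$\begin{aligned}
F(\tau1_T)&\le L_+-2\tau\langle A,D_T\rangle+(\tau^2+\tau)\|D_T\|_F^2\\
&\le L_+-\tau(L_+-L_*)+\tau^2\big(\sqrt{L_+}+\sqrt{L_*}\big)^2 .
\end{aligned}$$
Take $\tau=\frac12(\sqrt{L_+}-\sqrt{L_*})/(\sqrt{L_+}+\sqrt{L_*})$, or $\tau=0$ if $L_+=0$. We have proved the following.

**Theorem 1.** *For every input, one can find in polynomial time a selection with*
$$L\le L_+-\tfrac14\big(\sqrt{L_+}-\sqrt{L_*}\big)^2 .$$
*Given $k$, one can find in polynomial time a selection of dimension at most $k$ with*
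$$L\le L_k+\big(\sqrt{L_+}+\sqrt{L_k}\big)^2 .$$
*For Euclidean inputs $L_+=0$, and the second bound is $2L_k$.*

## 4 Set systems

Both bounds turn out to be optimal. To show this, we need families of sets for which it is hard to tell whether some subfamily covers every element exactly once, or every subfamily of moderate size covers unevenly. We use Feige's construction [6], and give the analysis because we need a variance estimate. Fix an integer $\beta\ge2$ and a number $0<\eta\le\frac12$.

A *label cover* instance consists of a simple bipartite graph with sides $U,W$, alphabets $\Sigma,\Gamma$, and a map $\pi_{uw}:\Sigma\to\Gamma$ for each edge. Every vertex of $U$ has degree $d'$ and every vertex of $W$ has degree $d$. A labelling $\ell$, of $U$ by $\Sigma$ and of $W$ by $\Gamma$, satisfies an edge if $\pi_{uw}(\ell(u))=\ell(w)$.

The PCP and parallel repetition theorems [2, 11] give the following; see [6, Section 2]. For every $\delta>0$ there are constants $d,d',|\Sigma|,|\Gamma|$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\delta$ can be. Taking disjoint copies lets us assume that instances are larger than any given constant. We use
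$$M=4\beta,\qquad \xi=\frac{\eta}{2\beta},\qquad \delta=\frac{\eta\xi^2}{8M^2}.$$

Let $\Omega$ consist of all pairs $(w,f)$, where $w\in W$ and $f$ maps $\Gamma$ to the neighbours of $w$. For $u\in U$ and $a\in\Sigma$, put
$$S_{u,a}=\{(w,f):\ w\text{ is adjacent to }u,\ f(\pi_{uw}(a))=u\}.$$
These sets form an indexed family $\mathcal S$. Each has size $\sigma=d'd^{|\Gamma|-1}$, each element lies in at most $\Delta=d|\Sigma|$ of them, and $|\Omega|=q\sigma$ with $q=|U|$.

For a subfamily $\mathcal T$, write $|\mathcal T|=tq$, and let $N(x)$ count its members containing $x$. With $x$ uniform in $\Omega$, we have $\mathbb EN=t$.

If $\ell$ satisfies every edge, then $(w,f)\in S_{u,\ell(u)}$ exactly when $u=f(\ell(w))$. The $q$ sets $S_{u,\ell(u)}$ thus partition $\Omega$.

Now consider the no case, and let $t\le\beta$. Put $\Sigma_u=\{a:S_{u,a}\in\mathcal T\}$. Conditional on $w$, we have $N=\sum_{\gamma\in\Gamma}Y_\gamma$, where
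$$Y_\gamma=\#\{a\in\Sigma_{f(\gamma)}:\ \pi_{f(\gamma)w}(a)=\gamma\}.$$
These are independent nonnegative integer variables. The mean of their sum is $t_w=\frac1d\sum_{u\sim w}|\Sigma_u|$, and the average of $t_w$ over $W$ is $t$. Let $\theta_{w\gamma}=\Pr[Y_\gamma>0\mid w]$. Call $w$ *bad* if $t_w\le M$ and $\theta_{w\gamma}>\xi$ for some $\gamma$.

Label each bad $w$ by such a $\gamma$, and each $u$ with $\Sigma_u\ne\emptyset$ by a random member of $\Sigma_u$. Label the other vertices arbitrarily. By Markov's inequality, at most a fraction $\xi/2$ of the neighbours of a bad $w$ have $|\Sigma_u|>2M/\xi$. At least a fraction $\xi/2$ therefore have at most $2M/\xi$ labels, one of which maps to $\gamma$. So the expected fraction of satisfied edges at $w$ is at least $\xi^2/(4M)$. It follows that the fraction of bad vertices is at most
$$4M\delta/\xi^2=\eta/(2M).$$

Suppose $t_w\le M$ and $w$ is not bad. Conditional on $w$, Cauchy–Schwarz gives $(\mathbb EY_\gamma)^2\le\xi\,\mathbb EY_\gamma^2$, so
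$$\operatorname{Var}Y_\gamma\ge(1-\xi)\,\mathbb EY_\gamma^2\ge(1-\xi)\,\mathbb EY_\gamma .$$
By independence, $\mathbb E[(N-t)^2\mid w]\ge(1-\xi)t_w$. If instead $t_w>M$, then
$$\mathbb E[(N-t)^2\mid w]\ge(t_w-t)^2\ge(3t_w/4)^2\ge t_w .$$
Averaging over $w$ and omitting the bad vertices, we get
$$\operatorname{Var}N\ge(1-\xi)t-M\cdot\frac{\eta}{2M}\ge t-\eta .$$

Next, at least half of the vertices $w$ have $t_w\le2\beta$, and at most a quarter are bad. If $t_w\le2\beta$ and $w$ is not bad, then every $\theta_{w\gamma}\le\frac12$, and
$$\Pr[N=0\mid w]=\prod_\gamma(1-\theta_{w\gamma})\ge e^{-2\sum_\gamma\theta_{w\gamma}}\ge e^{-2t_w}\ge e^{-4\beta}.$$

Finally, replacing every element by $\lceil1/\eta\rceil$ copies enlarges $\sigma$ without changing the distribution of $N$. We collect these facts.

**Lemma 2.** *For every integer $\beta\ge2$ and $0<\eta\le\frac12$, there are constants $\sigma\ge1/\eta$ and $\Delta$ with the following property. Given a set $\Omega$ of size $q\sigma$ and a family $\mathcal S$ of $\sigma$-element subsets, with each element in at most $\Delta$ of them, it is NP-hard to distinguish these cases.*

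- *Yes: some $q$ members of $\mathcal S$ partition $\Omega$.*
- *No: every subfamily of size $tq$ with $t\le\beta$ has $\operatorname{Var}N\ge t-\eta$ and $\Pr[N=0]\ge\frac14e^{-4\beta}$.*

## 5 Lower bounds for selection

Fix rationals $\alpha,\rho\ge0$, not both zero, and $\varepsilon>0$. Put $s=\alpha+\rho$. Choose $0<\eta\le\frac12$ and a positive integer $p$ with $s^2(\eta+2/p)\le\varepsilon/2$. Take a set system from Lemma 2 with $\beta=2$, and let $m=|\Omega|$.

The dominant term in (1) sees only the squared entries of the eigenvectors. We can therefore encode sets in their supports and use the signs to make them orthogonal.

Let $b\ge8(\Delta+1)$ be a power of two, and let $h_0=\vec1,h_1,\dots,h_{b-1}$ be the rows of a Hadamard matrix of order $b$. Enlarge $\Omega$ to a set $\Omega'$ of size $pm$, and give each of its elements a block of $b$ points. Thus $n=pmb$. For each $x\in\Omega$, assign distinct numbers $i(x,S)\in\{1,\dots,\Delta\}$ to the sets $S$ containing $x$. Define
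$$u_S=\sum_{x\in S}e_x\otimes h_{i(x,S)}\quad(S\in\mathcal S),\qquad z_x=e_x\otimes h_{b-1}\quad(x\in\Omega).$$
These vectors are orthogonal to each other and to $\vec1$. Let $\Pi$ be the orthogonal projection onto their span. Choose distinct multiples $\zeta_S,\zeta_x$ of $n^{-2}$ in $[0,1/n]$, and set
$$B=s\sum_{S}(1+\zeta_S)u_Su_S^T-\alpha\sum_{x}(1+\zeta_x)z_xz_x^T+n^2(P-\Pi).$$

We first check the triangle inequality. The two sums have operator norm $O(1)$, and $\Pi_{ii}\le(\Delta+1)/b\le\frac18$. For distinct points $i,j$, this gives $\|\Pi(e_i-e_j)\|^2\le\frac12$, and so
$$\tfrac32n^2-O(1)\le d_{ij}^2\le2n^2+O(1).$$
For large $n$ all distances lie in $[n,2n]$, and the input is metric. It is Euclidean when $\alpha=0$.

The positive eigenvalues are $n^2$ and the simple eigenvalues belonging to the $u_S$. By (1), discarding an eigenvector with eigenvalue $n^2$ costs at least $4n^4$. This exceeds every threshold below, so we need only consider selections that discard the $u_S$ for $S$ in some subfamily $\mathcal T$.

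The residual of such a selection has bounded eigenvalues, so $\|R\|_F^2=O(n)$. Its diagonal is $sN(x)-\alpha+O(1/n)$ on the block of each $x\in\Omega$, and zero on the other blocks. As $mb=n/p$ and $N\le\Delta$, identity (1) gives
$$L=\frac{2n^2}{p}\,\mathbb E(sN-\alpha)^2+\frac{2n^2}{p^2}(st-\alpha)^2+O(n).$$
With $Z=2n^2(p+1)/p^2$, this reads
$$\frac LZ=(st-\alpha)^2+\frac p{p+1}s^2\operatorname{Var}N+O(1/n).$$

Taking $\mathcal T$ empty shows that $L_+/Z=\alpha^2+O(1/n)$. In the yes case, discarding a partition gives $N\equiv1$, and hence $L/Z=\rho^2+O(1/n)$. In the no case, Lemma 2 and the choice of $\eta$ and $p$ give
$$\frac LZ+O(1/n)\ge
\begin{cases}
(st-\alpha)^2+s^2t-\varepsilon/2,&t\le2,\\
(2s-\alpha)^2=(s+\rho)^2,&t>2.
\end{cases}\tag{3}$$

Suppose first that the dimension is free, and take $\alpha=1$ and $\rho<1$. With $y=st$,
$$(st-1)^2+s^2t=y^2-(1-\rho)y+1\ge1-\tfrac14(1-\rho)^2 .$$
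The second line of (3) is at least 1. This matches the first bound of Theorem 1 along its whole range.

**Theorem 3.** *For every rational $0\le\rho<1$ and every $\varepsilon>0$, there is a constant $C$ such that, on metric inputs with $L_+>0$, it is NP-hard to distinguish*
$$L_*\le\Big(\rho^2+\frac Cn\Big)L_+\qquad\text{from}\qquad L_*\ge\Big(1-\tfrac14(1-\rho)^2-\varepsilon\Big)L_+ .$$

The case $\rho=0$ is the extreme one. When some selection removes all but a vanishing fraction of the error, we can asymptotically remove a quarter of it, and removing any larger fixed fraction is NP-hard.

Now return to general $\alpha,\rho$ and prescribe $k=n_+-q$. Discarding a partition is still allowed, but every feasible $\mathcal T$ has $t\ge1$. For such $t$, both lines of (3) are at least $\rho^2+s^2-\varepsilon/2$. This matches the second bound of Theorem 1.

**Theorem 4.** *Let $\alpha,\rho\ge0$ be rational and not both zero, and let $\varepsilon>0$. There is a constant $C$ with the following property. Given a metric input, a dimension $k$, and a scale $Z>0$ with $|L_+/Z-\alpha^2|\le C/n$, it is NP-hard to distinguish*
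$$\frac{L_k}Z\le\rho^2+\frac Cn\qquad\text{from}\qquad\frac{L_k}Z\ge\rho^2+(\alpha+\rho)^2-\varepsilon .$$
*For $\alpha=0$ this holds on Euclidean inputs. In particular, approximating $L_k$ on Euclidean inputs within any constant factor below 2 is NP-hard.*

The same instances handle signed selections. Take $\alpha=s=1$ and $k=n_+-q$. The yes case has a selection of dimension exactly $k$ with $L=O(n)$.

In the no case, a signed selection may also keep some number $g$ of the vectors $z_x$, whose eigenvalues are simple. The dimension bound forces $tq\ge q+g$, so $t\ge1$ and $g/m\le(t-1)/\sigma\le(t-1)/2$. On those $g$ blocks, the diagonal changes from $N(x)-1$ to $N(x)$, up to $O(1/n)$. Since $N^2\ge(N-1)^2-1$, the first term of (1) gives
$$\frac{pL}{2n^2}\ge(t-1)^2+\operatorname{Var}N-\frac{t-1}2-O(1/n)\ge\frac12-O(1/n). \tag{4}$$
The last step uses $\operatorname{Var}N\ge t-\frac12$ for $t\le2$, and $\operatorname{Var}N\ge0$ for $t>2$. The two cases again differ by a factor of order $n$.

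## 6 Lower bounds for reweighting

Without a restriction on the dimension, the quadratic program of [15] finds the best reweighting. With a restriction, we show that the classical solution cannot be reliably improved. We need a new construction, because every eigenvector can now receive any weight and so the entire eigenbasis must be controlled.

Fix an integer $\beta\ge1$ and $0<\varepsilon<1$. Put $c=e^{-8\beta}/16$. Choose an integer $p\ge4/(c\varepsilon)$ and a number $\eta>0$ with
$$\kappa=(2\beta+1)\eta\le\min(c,\varepsilon/4).$$
Take a set system from Lemma 2 with parameters $2\beta$ and $\eta$, and let $k=2q$.

Enlarge $\Omega$ to $\{1,\dots,m\}$, where $m$ is the power of two with $q\sigma\le m<2q\sigma$. Partition the new elements into at most $q$ sets of size at most $\sigma$, and add these to $\mathcal S$. Note that $k\le2m/\sigma\le2\eta m$. In the yes case, at most $k$ sets partition $\Omega$. In the no case, any $\beta k$ or fewer sets leave at least $\frac14e^{-8\beta}q\sigma\ge2cm$ elements uncovered.

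Let $b\ge\Delta+2$ be a power of two, and define $h_i$ and $i(x,S)$ as before. Give each element a block of $bp$ points, so that $n=mbp$. Within a block, the vectors
$$g_i=h_i\otimes(1,\dots,1)\ \ (0\le i\le\Delta),\qquad g'=h_{b-1}\otimes(1,\dots,1,0),\qquad g''=h_{b-1}\otimes(0,\dots,0,1)$$
are mutually orthogonal. Call the $b(p-1)$ points in the support of $g'$ *major*, and the other $b$ points *minor*.

On an ordered set of size $r$, the Helmert vector $\psi_j$, for $2\le j\le r$, consists of $j-1$ ones, then the entry $-(j-1)$, then zeros. It has squared norm $j(j-1)$. The Helmert vectors and the vector of ones form an orthogonal basis. Let $\chi_1,\dots,\chi_m$ be the rows of a Hadamard matrix of order $m$. We use four types of vectors.

1. The vectors $\chi_j\otimes g'$, for $1\le j\le m$.
2. For each $S\in\mathcal S$, the vectors $\sum_{x\in S}\psi(x)\,e_x\otimes g_{i(x,S)}$, where $\psi$ is the vector of ones or a Helmert vector on $S$. Write $u_S$ for the one with $\psi=\vec1$.
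3. The vectors $\psi_j\otimes g_0$, for the Helmert vectors $\psi_2,\dots,\psi_m$ on $\Omega$.
4. For each $x$, the vectors $e_x\otimes g$. Here $g$ ranges over a rational orthogonal basis, containing $g''$, of the orthogonal complement of $g_0$, $g'$ and the $g_{i(x,S)}$ with $S\ni x$.

Type 1 spans the $e_x\otimes g'$, and type 2 spans the $e_x\otimes g_{i(x,S)}$. Type 3, together with $\vec1$, spans the $e_x\otimes g_0$. Type 4 spans what remains. The four types therefore form an orthogonal basis of $\vec1^{\,\perp}$.

This basis diagonalizes
$$B_0=\frac1k\sum_{j=1}^k(\chi_j\otimes g')(\chi_j\otimes g')^T+\sum_{x\in\Omega}(e_x\otimes g'')(e_x\otimes g'')^T .$$
The first sum has diagonal 1 at the major points and 0 at the minor points, and the second does the opposite. The eigenvalues of $B_0$ are $0$, $b$, and $mb(p-1)/k$. The last has multiplicity $k$ and lies between $2b$ and $\sigma bp$.

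Number the basis vectors from $1$ to $n-1$, and obtain $B$ by adding $j/n^3$ to the eigenvalue of the $j$th. Then $B$ is rational and computable in polynomial time. Its eigenvalues on $\vec1^{\,\perp}$ are positive, bounded and distinct, and its diagonal entries are $1+O(n^{-2})$. The input is Euclidean, and our basis is its only eigenbasis in $\vec1^{\,\perp}$, up to scaling.

The residual of the classical solution is the second sum in $B_0$, up to a matrix of operator norm at most $n^{-2}$. There are $n/p$ minor points, so (1) gives
$$L_k^{\rm cl}=\frac{2n^2}p\Big(1+\frac1p\Big)+O(n). \tag{5}$$

In the yes case, sum $u_Su_S^T$ over a partition of $\Omega$ into at most $k$ sets. This is a reweighting of dimension at most $k$, with unit diagonal and bounded weights. Its residual has diagonal $O(n^{-2})$ and bounded eigenvalues. Hence $L=O(n)$, which is $O(1/n)\,L_k^{\rm cl}$.

In the no case, let $\mu$ be a signed reweighting of dimension at most $\beta k$. We seek a lower bound on its error, so we may assume $L\le L_k^{\rm cl}$. By (1),
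$$\sum_ir_{ii}^2=O(n),\qquad\|\mu\|_2\le\|R\|_F+\|B\|_F=O(n).$$

Mark an element $x$ if $x\le\eta m$, if $\mu$ uses the type 3 vector $\psi_x\otimes g_0$, or if $\mu$ uses a type 4 vector in the block of $x$. At most $\eta m+\beta k\le\kappa m$ elements are marked. On the block of an unmarked $x$, the four types contribute to the diagonal of $\sum_j\mu_jv_jv_j^T$ as follows.

- Type 1 contributes a number $a$, independent of $x$, at each major point, and nothing at the minor points.
- Type 2 contributes the same number $\phi(x)$ at every point of the block, since the $g_i$ have entries $\pm1$. The function $\phi$ vanishes outside a union of at most $\beta k$ sets. It therefore vanishes on at least $2cm-\kappa m\ge cm$ unmarked elements.
- Type 3 contributes only through the $\psi_j$ with $j>x>\eta m$. By Cauchy–Schwarz, the contribution has absolute value at most
$$\|\mu\|_2\Big(\sum_{j>x}\frac1{j^2(j-1)^2}\Big)^{1/2}=O(n\cdot m^{-3/2})=O(n^{-1/2}).$$
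- Type 4 contributes nothing.

Up to $O(n^{-1/2})$, the residual diagonal on this block is thus $1-\phi(x)-a$ at the major points and $1-\phi(x)$ at the minor points. The neglected terms form a vector of norm $O(1)$. Since $\sum_ir_{ii}^2=O(n)$, they change the sum of squares by $O(\sqrt n)$. Therefore
$$\sum_ir_{ii}^2\ge b\sum_{x\text{ unmarked}}\Big[(p-1)\big(1-\phi(x)-a\big)^2+\big(1-\phi(x)\big)^2\Big]-O(\sqrt n).$$

Put $y=(p-1)a/p$. Completing the square shows that the bracket equals
$$\frac p{p-1}y^2+p\big(1-\phi(x)-y\big)^2 .$$
There are at least $(1-\kappa)m$ unmarked elements, and $\phi$ vanishes on at least $cm$ of them. The brackets therefore sum to at least
$$m\big[(1-\kappa)y^2+cp(1-y)^2\big]\ge m(1-\kappa)\frac{cp}{cp+1}.$$
Combining this with (1), (5) and $mb=n/p$, we find
$$\frac L{L_k^{\rm cl}}\ge(1-\kappa)\,\frac{cp}{cp+1}\,\frac p{p+1}-O(n^{-1/2})\ge1-\frac{3\varepsilon}4-O(n^{-1/2}).$$
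For large $n$ this is at least $1-\varepsilon$, and we have proved the following.

**Theorem 5.** *For every integer $\beta\ge1$ and $0<\varepsilon<1$, there is a constant $C$ with the following property. Given a dimension $k$ and a Euclidean input with $\lambda_1>\dots>\lambda_{n-1}>0$, it is NP-hard to distinguish these cases.*

- *Yes: some reweighting of dimension at most $k$ has $L\le(C/n)\,L_k^{\rm cl}$.*
- *No: every signed reweighting of dimension at most $\beta k$ has $L\ge(1-\varepsilon)\,L_k^{\rm cl}$.*

In each problem we have considered, $\|R\|_F$ is minimized by keeping the largest positive eigenvalues, or those of largest absolute value in the signed versions. Inequality (2) then gives an approximation factor of $n+1$. Gaps of order $n$ come from Theorem 3 with $\rho=0$, Theorem 4 with $\alpha=1$ and $\rho=0$, inequality (4), and Theorem 5.

**Corollary 6.** *Consider minimizing $L$ on metric inputs over all selections, or over the selections, reweightings, signed selections or signed reweightings of dimension at most a given $k$. Each of these five problems can be approximated within a factor $n+1$ in polynomial time. For some absolute constant $C$, each is NP-hard to approximate within a factor $n/C$.*

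## 7 Example calculations

The reductions involve large constants, but small inputs already separate the algorithm of Section 3 from rules based on eigenvalues. Let $n\ge12$, and assign eigenvalues as follows, padding each vector with zeros.

- The vector $(1,1,1,1,-1,-1,-1,-1)/\sqrt8$ on points 1–8 has eigenvalue $4$.
- The vector $(1,1,-1,-1,1,1,-1,-1)/\sqrt8$ on points 1–8 has eigenvalue $-4$.
- The vector $(1,1,-1,-1)/2$ on points 9–12 has eigenvalue $3$.
- The rest of $\vec1^{\,\perp}$ has eigenvalue $n$.

The projection onto the three listed vectors has diagonal at most $\frac14$. All squared distances therefore lie in $[n-4,2n]$, and the input is metric. Discarding an eigenvalue $n$ makes both $L$ and its lower bound in (2) at least $4n^2$. Table 1 lists the remaining selections.

| Positive eigenvalues discarded | Lower bound in (2) | Error $L$ | $L$ at $n=296$ |
|---|---|---|---|
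| none | 128 | $4n+96$ | 1280 |
| 3 | 104 | $8.5n+102$ | 2618 |
| 3 and 4 | 200 | $4.5n+182$ | 1514 |
| 4 | 128 | $128$ | 128 |

**Table 1:** Errors computed from (1). The last column uses the number of points in the example of [15].

No truncation of the spectrum improves on taking all positive eigenvectors. The selection that minimizes the lower bound is the worst of the four. By Theorem 1, our algorithm returns an error strictly below $L_+$, so it finds the optimum, 128.

Euclidean data show a similar effect. For even $n\ge4$, give eigenvalue 2 to a vector with entries $\pm1/\sqrt n$, sum zero, and equal first two entries. Give eigenvalue 1 to $(e_1-e_2)/\sqrt2$, and let the other eigenvalues be zero. In one dimension, the first principal component has error $n+6$, while the second has error 32. Our algorithm has error at most 64 for every such $n$.

Finally, Tsang and Pereira ask whether the solution should keep the eigenvectors of $B$ at all. The inputs of Section 6 show how costly this can be in a prescribed dimension. Divide their $m$ blocks arbitrarily into $k$ groups of at most $\sigma$ blocks. Place half the points of group $j$ at $e_j\in\mathbb R^k$ and the other half at $-e_j$. The resulting Gram matrix is centred, with unit diagonal and bounded eigenvalues, so (1) gives $L=O(n)$. In the no case, every reweighting of at most $\beta k$ eigenvectors has error at least of order $n^2$. In the yes case, a reweighting with error $O(n)$ exists but is NP-hard to find. On these inputs, the difficulty of reaching error $O(n)$ comes entirely from keeping the eigenvectors.
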